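\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Quantum channel tomography with backward queries:\\ optimal bounds beyond states and isometries}
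\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The query complexity of learning a quantum channel $\calE$ with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$ is now known for every dilation rate $\tau=rd_2/d_1$. In diamond norm, Chen and Oufkir~\cite{CO26b} showed that it jumps from $\Theta(rd_1d_2/\eps)$ to $\Theta(rd_1d_2/\eps^2)$ when $\tau$ exceeds $1$. We determine how far their bounds can be improved if the learner may also run the device backwards with a maximally mixed environment, that is, query the adjoint map $\calE^\dagger/r$.

For all feasible $d_1,d_2,r\ge2$ and all $\eps$ below a universal constant, the total number of forward and backward queries needed is
\begin{itemize}
\item $\Theta\bigl(d_1^2/\eps+\min\{1,(\tau-1)r^2\}\,rd_1d_2/\eps^2\bigr)$ in diamond norm,
\item $\Theta\bigl(d_1^2/\eps+\min\{1,(\tau-1)d_2^2,(\tau-1)r^2\}\,(\tau-1)d_1^2/\eps^2\bigr)$ in Choi trace norm.
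\end{itemize}
For these parameters, backward queries never restore Heisenberg scaling when $\tau>1$, and they save at most a constant factor once $\tau\ge1+1/r^2$. Below this threshold they replace the jump in diamond norm by a gradual transition. The lower bounds hold even for a learner who receives the environment of every forward query and a purification of the environment of every backward query.
\end{abstract}

\section{Introduction}

In \emph{quantum channel tomography}, a learner queries an unknown channel $\calE$ and must describe it to within error $\eps$. The channel has input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. Whether the cost has \emph{Heisenberg scaling} $1/\eps$ or \emph{classical scaling} $1/\eps^2$ depends on how much of the output space of a Stinespring isometry is left unused~\cite{CGO26}. This is measured by
\[
\tau=\frac{rd_2}{d_1}\qquad\text{or}\qquad\alpha=rd_2-d_1.
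\]
Chen and Oufkir~\cite{CO26b}, building on \cite{MB26,CGO26,HLY26}, obtained the complete answer.
\begin{itemize}
\item In diamond norm, the cost is $\Theta(d_1^2/\eps)$ for $\alpha=0$ and $\Theta(rd_1d_2/\eps^2)$ for every $\alpha\ge1$.
\item In Choi trace norm, it is $\Theta(d_1^2/\eps+\chi/\eps^2)$, where $\chi=\min\{\alpha d_1,\alpha^2d_2^2\}$.
\end{itemize}

Their hard instances hide the \emph{range} of the isometry. For $\alpha=1$, the learner spends $d_1^2/\eps^2$ queries to find the one direction that the device never outputs. This suggests a remedy. A learner who can run the device backwards can feed in a guess for the missing direction and see whether it is rejected. Inverse queries are also the usual source of Heisenberg scaling, for instance in state tomography~\cite{vACGN23}.

A learner who does not control the environment cannot invert the dilation, however. If the device runs backwards while its environment is maximally mixed, it implements the \emph{backward channel}
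\begin{equation}\label{eq:backward}
\calE^{\leftarrow}(\sigma)=\tfrac1r\calE^\dagger(\sigma)\ \oplus\ \bigl(\tr\sigma-\tfrac1r\tr\calE^\dagger(\sigma)\bigr)\,|{\perp}\rangle\langle{\perp}|,
\end{equation}
where $\perp$ is a failure flag. This map depends only on $\calE$ and $r$. On the maximally mixed input it succeeds with probability exactly $1/\tau$, so near the boundary it seldom fails.

\begin{question}
How much of the classical-scaling cost of channel tomography can backward queries remove?
\end{question}

\subsection{Our results}

Throughout, we assume
\[
d_1,d_2,r\ge2,\qquad d_1\le rd_2,\qquad r\le d_1d_2,\qquad 0<\eps\le\eps_0,
\]
where $\eps_0$ is a universal constant. Thus we leave out state tomography ($d_1=1$) and isometry tomography ($r=1$). Algorithms must succeed with probability at least $2/3$. A \emph{two-way} algorithm may query both $\calE$ and $\calE^{\leftarrow}$, adaptively and with unlimited quantum memory, and both kinds of query are counted.

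\begin{theorem}[Diamond norm, Theorems~\ref{thm:upper} and~\ref{thm:lower} restated]\label{thm:diamond}
The two-way query complexity of tomography to diamond norm error $\eps$ is
\[
\Theta\!\left(\frac{d_1^2}{\eps}+\min\{1,(\tau-1)r^2\}\,\frac{rd_1d_2}{\eps^2}\right).
\]
\end{theorem}

The jump at $\tau=1$ is therefore spread over the window $1\le\tau\le1+1/r^2$. Beyond this window the forward-only bound cannot be improved. This covers all channels with $d_1=d_2$, and it covers every $\alpha\ge1$ when $r\ge d_2$.

\begin{theorem}[Choi trace norm, Theorems~\ref{thm:upper} and~\ref{thm:lower} restated]\label{thm:choi}
The two-way query complexity of tomography to Choi trace norm error $\eps$ is
\[
\Theta\!\left(\frac{d_1^2}{\eps}+\frac{\min\{\alpha d_1,\ \alpha^2d_2^2,\ \alpha^2r^2\}}{\eps^2}\right).
\]
\end{theorem}

The new entry $\alpha^2r^2$ makes this bound symmetric in the output and the environment. For $\alpha\ge1$, the coefficient of $1/\eps^2$ drops by the same factor $\Theta(\max\{1,d_2/(\alpha r)\})$ in both norms; see Table~\ref{tab:results}. For example, at $r=2$ and $\alpha=1$ it drops from $d_1^2$ to $d_1$ in diamond norm, and from $d_1$ to a constant in Choi trace norm.

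\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Forward only~\cite{CO26b} & Two-way, $\alpha r<d_2$ & Two-way, $\alpha r\ge d_2$\\ \hline
Diamond norm & $rd_1d_2$ & $\alpha r^2d_1$ & $rd_1d_2$\\ \hline
Choi trace norm & $\chi$ & $\alpha^2r^2$ & $\chi$\\ \hline
\end{tabular}
\caption{The optimal coefficient of $1/\eps^2$ for $\alpha\ge1$, up to universal constants. Each complexity also has an additive term $d_1^2/\eps$.}
\label{tab:results}
\end{table}

The lower bounds hold in a stronger model, in which the learner has controlled access to dilations of both channels (Section~\ref{sec:access}). For $\tau<4/3$, they also survive queries to the Petz recovery map of $\calE$ with respect to the maximally mixed state (Proposition~\ref{prop:petz}).

\subsection{Overview of techniques}

\paragraph{Upper bound.}
A new algorithm is needed only when $1\le\alpha r<d_2$. As in~\cite{CO26b}, we treat the errors inside and outside the image separately. First, $O(d_1^2/\eps)$ forward queries give an isometry $\wh V$ with $\|V^\dagger\wh V-I\|\le\eps$ for some dilation $V$. It remains to learn $V^\dagger$ on the $\alpha$ directions missed by $\wh V$. These involve at most $\alpha r$ dimensions of the output system, so the backward queries can be concentrated there. One further output vector, whose preimages are already known, fixes the unknown basis of the environment.

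\paragraph{Lower bound.}
The proof in~\cite{CO26b} decomposes $V^{\otimes n}$ by Schur--Weyl duality. It does not apply here, because backward queries contain $V^\dagger$, and $VV^\dagger$ cancels the Haar-random mask on which that proof rests. For $r=1$ in our stronger model, Heisenberg scaling does in fact return. A proof must therefore use the uncontrolled environment.

We use analytic continuation. Draw a random device, the \emph{center}, and move it in a random direction. Let $g$ be the part of the final state on which the algorithm reports the center. At the center, $g$ has constant norm. After a move that is a large constant times the accuracy, $g$ is exponentially small in the number of parameters, since the center can no longer be guessed. An analytic function can decay this fast only if it is exponentially large at nearby complex parameters. It thus suffices to bound the norms of the oracles at those parameters.

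For a move of size $\eta$, the backward oracle generally has norm $1+O(\eta)$. We place the missing directions and the signal in nearly orthogonal parts of the environment, which lowers this to $1+O(\eta^2(\alpha/d_1+1/r^2))$. For the forward oracle we keep the mask of~\cite{CO26b}. Its Fourier modes show that, in effect, only an $O(\alpha/d_1)$ fraction of the queries meet the moving directions.

\subsection{Related work}

\paragraph{Quantum channel tomography.}
The closest work is~\cite{CO26b}. We take from it the masked range and the use of a fixed reference block to separate channels. Our unmasked families play the roles of the Type~I and Type~II instances of~\cite{CGO26}, and use the balanced reference of~\cite{CO26a}. The lower bounds of these papers concern forward queries. Our continuation argument is a relative of the polynomial method~\cite{BBC01}, and comparing a center with a random neighbor resembles the posterior anti-concentration argument of~\cite{CHL23}.

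\paragraph{Unitary and isometry tomography.}
Unitaries can be learned with $\Theta(d^2/\eps)$ queries, sequentially~\cite{HKOT23} or in parallel~\cite{HLY26}. Our first stage uses the covariant isometry estimator of~\cite{YMM26}, whose in-image error was bounded in Frobenius norm in~\cite{CO26b}. We need an operator-norm bound and prove one with a probe of determinant form. Probes of this form were used earlier in~\cite{HLY26,QFT26}.

\paragraph{Inverse and adjoint queries.}
Access to a dilation unitary and its inverse, with a controllable environment, gives Heisenberg-limited state tomography~\cite{vACGN23} and an exponential advantage for a channel property~\cite{AYI26}. Devices that can be used in both directions are studied in~\cite{CL22}. No finite number of queries to a general unknown channel implements its adjoint exactly, even probabilistically~\cite{ZTZ26}. We know of no earlier tight bounds for general channel tomography with adjoint queries.

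\subsection{Discussion}

Theorems~\ref{thm:diamond} and~\ref{thm:choi} separate two effects that coincide for forward queries. The loss of Heisenberg scaling at $\tau>1$ survives reversal, and one uncontrolled environment qubit is enough to cause it. The size of the jump, when $r\ll d_2$, comes from being unable to probe the output side.

Our algorithm chooses its backward inputs using the result of its forward stage. We do not know whether this single adaptive step is necessary. We also leave open the two-way complexity for $d_1=1$ or $r=1$, and a matching upper bound when Petz queries replace backward queries.

\section{Preliminaries}

\subsection{Notation}

Write $d=d_1$ and $D=rd_2$. The input, output and environment spaces are $\rA=\C^d$, $\rB=\C^{d_2}$ and $\rE=\C^r$. The norm $\|\cdot\|$ is the operator norm, and $\Pi_L$ is the projector onto $L$. The letters $c,C$ denote positive universal constants that may change between occurrences.

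The Choi trace distance is $d^{-1}\|C_\calE-C_{\calE'}\|_1$, where $C_\calE$ is the unnormalized Choi operator. It is at most the diamond distance. For dilations $V,V':\rA\to\rB\otimes\rE$,
\begin{equation}\label{eq:contract}
\|\calE-\calE'\|_\diamond\le2\|V-V'\|,\qquad
d^{-1}\|C_\calE-C_{\calE'}\|_1\le2\|V-V'\|_\rF/\sqrt d .
\end{equation}

For $T=\sum_eT_e\otimes|e\rangle:\C^m\to\rB\otimes\rE$, let $A_T$ be the $md_2\times r$ matrix whose columns are the vectorized $T_e$, as in~\cite{CO26b}. Then
\[
A_T^\dagger A_T=(\tr_\rB TT^\dagger)^{\mathrm T},\qquad
\tr(A_T^\dagger A_{T'})=\tr(T^\dagger T'),\qquad C_\calE=A_VA_V^\dagger .
\]
If $T,T'$ are two groups of columns of $V$, then $A_TA_{T'}^\dagger$ is a block of $C_\calE$. Define
\[
|T|_\rE=\|\tr_\rB TT^\dagger\|^{1/2}=\|A_T\|,\qquad |T|_\rB=\|\tr_\rE TT^\dagger\|^{1/2}.
\]
The second is the operator norm of $T$ reshaped as a $d_2\times mr$ matrix. Both are norms satisfying $|TR|\le|T|\,\|R\|$, and $\|\tr_\rE T'T^\dagger\|\le|T'|_\rB|T|_\rB$.

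\subsection{Query access}\label{sec:access}

A \emph{device} is a unitary $W:\rA\oplus\C^\alpha\to\rB\otimes\rE$. Its restriction $V=W|_\rA$ dilates a channel $\calE$. Let $|\Phi\rangle$ be a maximally entangled state of $\rE$ and a copy $\rE'$. For any linear map $M$ defined on $\rB\otimes\rE$, put $J[M]=(M\otimes I_{\rE'})(I_\rB\otimes|\Phi\rangle)$. Then
\begin{equation}\label{eq:J}
J[M]^\dagger J[M]=\tfrac1r\tr_\rE(M^\dagger M).
\end{equation}
An algorithm with \emph{device access} queries the controlled isometry $I\oplus V\oplus J[W^\dagger]$, keeps all output registers, and must learn $\calE$ for every $W$. It can simulate~\eqref{eq:backward} by applying $J[W^\dagger]$, discarding $\rE'$ and testing membership in $\rA$. We prove our lower bounds in this model. The assumption $r\ge2$ is necessary there: for $r=1$ we have $J[W^\dagger]=W^\dagger$, and $O(d_2^2/\eps)$ queries suffice~\cite{HKOT23}.

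After purification, an $n$-query algorithm alternates fixed isometries with oracle calls and then measures a final vector $\Psi$. For each set $\calS$ of outputs there is a contraction $\Lambda$, independent of the device, with $\Pr[\text{output}\in\calS]=\|\Lambda\Psi\|^2$. The vector $\Psi$ remains defined if $V$ and $J[W^\dagger]$ are replaced by arbitrary linear maps. If these have squared norm at most $1+u$, then $\|\Psi\|^2\le e^{un}$.

\subsection{Random isometries}

A $p\times q$ standard complex Gaussian matrix has expected operator norm at most $2\sqrt{p+q}$; see \cite[Section~5.3]{CO26b}.

\begin{lemma}[Marginals]\label{lem:marginals}
Let $L\subseteq\rB\otimes\rE$ have dimension $\ell\ge m$. Let $T:\C^m\to L$ be a random contraction whose law is invariant under unitaries of $L$. Then
\[
\E|T|_\rB\le C\sqrt{(d_2+mr)/\ell},\qquad \E|T|_\rE\le C\sqrt{(r+md_2)/\ell}.
\]
\end{lemma}
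\begin{proof}
In law, $T$ is a Haar isometry $G$ times a contraction, so it suffices to treat $G$. A standard Gaussian map $\Gamma:\C^m\to L$ factors as $G(\Gamma^\dagger\Gamma)^{1/2}$ with independent factors, and $\E(\Gamma^\dagger\Gamma)^{1/2}=\lambda I$. Since $\E\tr\Gamma^\dagger\Gamma=m\ell$ and $\E\tr(\Gamma^\dagger\Gamma)^2=m\ell(m+\ell)$, H\"older's inequality gives $\lambda\ge\sqrt{\ell/2}$. Write $\Gamma=\Pi_L\Gamma_0$, where $\Gamma_0$ is a standard Gaussian map into $\rB\otimes\rE$. For either norm, Jensen's inequality gives $\lambda\E|G|\le\E|\Gamma|\le\E|\Gamma_0|$. Both reshapings of $\Gamma_0$ are standard Gaussian matrices.
\end{proof}

\begin{lemma}[Small balls]\label{lem:smallball}
For a Haar isometry $G:\C^m\to\C^\ell$, a fixed $G_0$ and $\theta>0$,
\[
\Pr\bigl[\|G-G_0\|_\rF^2\le\theta m\bigr]\le(C\theta)^{m\ell/4}.
\]
\end{lemma}
\begin{proof}
We may assume $\theta$ is small. On this event, some $\lceil m/2\rceil$ columns of $G$ are within $\sqrt{2\theta}$ of the corresponding columns of $G_0$. Fix such a set and reveal its columns in turn. Each is uniform on a sphere of real dimension at least $2(\ell-\lceil m/2\rceil+1)-1\ge\ell$, so it falls in the required ball with probability at most $(C\sqrt\theta)^\ell$. There are at most $2^m$ sets.
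\end{proof}

\begin{fact}[{Haar block law; see \cite[Section~5.5]{CO26b}}]\label{fact:block}
An $\ell\times a$ block of a Haar isometry $\C^a\to\C^{\ell+a}$ is uniform on the operator-norm unit ball. Hence its norm is at most $\eta\le1$ with probability $\eta^{2a\ell}$.
\end{fact}

\section{Query upper bound}

\subsection{Estimation tools}

The forward stage uses the following bound, proved in Section~\ref{sec:hua}.

\begin{lemma}[In-image error]\label{lem:inimage}
For $0<\delta<1$, there is an algorithm that makes $O(dD/\delta)$ parallel queries to an isometry $V:\C^d\to\C^D$ and, with probability at least $0.98$, returns an isometry $\wh V$ with $\min_\vartheta\|e^{i\vartheta}V^\dagger\wh V-I\|\le\delta$.
\end{lemma}

We also use two known reductions. A parallel algorithm querying a Haar-random dilation of $\calE$ can be simulated with the same number of queries to $\calE$ \cite[Theorems~1.5 and~3.1]{CGO26}. Likewise, $k$ copies of a state of rank at most $r$ can be converted into $k$ copies of one Haar-random purification on $\C^r$~\cite{TWZ25,PSTW26}.

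The next lemma is the familiar relation between pure-state estimation and heterodyne detection.

\begin{lemma}\label{lem:poisson}
Given a $\mathrm{Poisson}(\nu)$ number of copies of a unit vector $\psi\in\C^q$, one can sample the ray through $\psi+\Gamma/\sqrt\nu$, where $\Gamma$ is a standard complex Gaussian vector.
\end{lemma}
\begin{proof}
On $k$ copies, the covariant measurement~\cite{Hay98} has outcome density $\binom{q+k-1}{k}|\langle\psi,x\rangle|^{2k}$ on the unit sphere. The density of $\sqrt\nu\psi+\Gamma$, averaged over a global phase, is
\[
\pi^{-q}e^{-\|z\|^2-\nu}\sum_k\nu^k|\langle\psi,z\rangle|^{2k}/(k!)^2.
\]
Integrating out the radius gives the Poisson mixture of the former densities.
\end{proof}

We choose the backward input by the optimal-design argument of Kiefer and Wolfowitz~\cite{KW60}. A related choice of forward inputs appears in~\cite{CO26a}.

\begin{lemma}\label{lem:design}
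Let $N:\C^\alpha\to\rB\otimes\rE$ be an isometry. The support $S$ of $\tr_\rE NN^\dagger$ has dimension $s\le\alpha r$, and some invertible state $\omega$ on $S$ satisfies $\|(\omega^{-1/2}\otimes I)N\|^2\le s$.
\end{lemma}
\begin{proof}
Each column of $N$ has Schmidt rank at most $r$, so $s\le\alpha r$. Let $\omega$ maximize the determinant on $S$ over the convex set of states $\omega'=\tr_\rE N\rho N^\dagger$. Differentiating $\log\det$ towards $\omega'$ gives $\tr(\omega^{-1}\omega')\le s$ for every state $\rho$. This says that $N^\dagger(\omega^{-1}\otimes I)N\preceq sI$.
\end{proof}

\subsection{Channel tomography with backward queries}

\begin{theorem}\label{thm:upper}
There are two-way algorithms attaining the bounds of Theorems~\ref{thm:diamond} and~\ref{thm:choi}.
\end{theorem}
\begin{proof}
For $\alpha=0$, forward queries suffice~\cite{HLY26}. If $\alpha r\ge d_2$, then $(\tau-1)r^2\ge1$ and $\alpha^2r^2\ge\alpha d$. The claimed bounds are then the forward-only bounds of \cite{MB26,CGO26,CO26b} recalled in the introduction. So assume $1\le\alpha r<d_2$. Then $\alpha<D/4$ and $(\tau-1)r^2<\tau<4/3$. It suffices to reach error $O(\eps)$ with $O(d^2/\eps+\nu)$ queries, where
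\[
\nu=\alpha r^2D/\eps^2\quad\text{for diamond norm},\qquad
\nu=\alpha^2r^2/\eps^2\quad\text{for Choi trace norm}.
\]

\emph{Forward stage.} Lemma~\ref{lem:inimage} and the dilation reduction give an isometry $\wh V$ with $\|V^\dagger\wh V-I\|\le\eps$ for some dilation $V$ of $\calE$; the phase is absorbed into $V$. Condition on this event. Let $\wh N$ be an isometry onto $(\im\wh V)^\perp$. We will estimate $\Delta=\wh N^\dagger V$.

\emph{Backward stage.} Apply Lemma~\ref{lem:design} to $\wh N$. Since $s<d_2$, there is a unit vector $b\in\rB$ orthogonal to $S$. Put $R=|b\rangle\otimes I_\rE$. Its image lies in $\im\wh V$, so $\wh V^\dagger R$ is an isometry and
\[
\Theta:=R^\dagger\wh VV^\dagger R=(\wh V^\dagger R)^\dagger(V^\dagger\wh V)(\wh V^\dagger R)
\]
satisfies $\|\Theta-I\|\le\eps$.

Send half of the canonical purification of $\sigma=(\omega+|b\rangle\langle b|)/2$ through $\calE^\leftarrow$. The query succeeds with probability $p\ge\|V^\dagger R\|_\rF^2/(2r)\ge1/4$. The resulting state has a purification on $\rE'$, namely the vectorization of
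\[
Q=(rp)^{-1/2}\,V^\dagger(\sigma^{1/2}\otimes I):\ (S\oplus\C b)\otimes\rE\to\rA .
\]
Its other purifications are $Q(I\otimes g)$ with $g$ unitary. Collect a $\mathrm{Poisson}(\nu)$ number of successes. This takes at most $400\nu$ queries except with probability $0.01$, in which case we abort. Apply random purification and Lemma~\ref{lem:poisson}, and multiply the outcome on the right by $\sigma^{-1/2}\otimes I$. We obtain
\[
Y=\lambda\,(V^\dagger+\Xi)(I\otimes g),\qquad \Xi=\sqrt{rp/\nu}\;\Gamma\,(\sigma^{-1/2}\otimes I),
\]
as a map on $(S\oplus\C b)\otimes\rE$. Here $\Gamma$ is standard Gaussian, while $g$ and the scalar $\lambda\ne0$ are unknown.

\emph{Removing the unknown basis.} We have $R^\dagger\wh VYR=\lambda\wt\Theta g$, where $\wt\Theta=\Theta+R^\dagger\wh V\Xi R$. We can therefore compute
\[
\wh\Delta^\dagger:=Y\bigl(I\otimes(R^\dagger\wh VYR)^{-1}\bigr)\wh N=(V^\dagger+\Xi)(I\otimes\wt\Theta^{-1})\wh N .
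\]
The matrix $\wt\Theta-\Theta$ is $\sqrt{2rp/\nu}$ times an $r\times r$ standard Gaussian matrix. Since $\nu\ge r^2/\eps^2$, we have $\|\wt\Theta^{-1}-I\|\le C\eps$ with probability at least $0.99$. Now
\[
\wh\Delta^\dagger-\Delta^\dagger
=V^\dagger\bigl(I\otimes(\wt\Theta^{-1}-I)\bigr)\wh N
+\sqrt{2rp/\nu}\;\Gamma\,(I\otimes\wt\Theta^{-1})(\omega^{-1/2}\otimes I)\wh N .
\]
The last term uses only the columns of $\Gamma$ indexed by $S\otimes\rE$, which are independent of $\wt\Theta$. The matrix multiplying them has $\alpha$ columns and norm $O(\sqrt s)$. Thus, except with further probability $0.01$,
\[
\|\wh\Delta-\Delta\|\le C\eps+C\sqrt{rsD/\nu}\le C\eps+C\sqrt{\alpha r^2D/\nu}.
\]

\emph{Output.} Let $\wt V=\wh V+\wh N\wh\Delta$. Then $V-\wt V=\wh V(\wh V^\dagger V-I)+\wh N(\Delta-\wh\Delta)$, and the second term has rank at most $\alpha$. The first choice of $\nu$ gives $\|V-\wt V\|=O(\eps)$. The second gives
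\[
\|V-\wt V\|_\rF/\sqrt d\le\eps+\sqrt{\alpha/d}\,\|\wh\Delta-\Delta\|=O(\eps).
\]
Replacing $\wt V$ by a nearest isometry in the relevant norm at most doubles the error. Output its channel and apply~\eqref{eq:contract}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inimage}}\label{sec:hua}

\paragraph{The algorithm.}
Put $M=V^\dagger\wh V$. Let $f$ be any nonzero real linear combination of the Schur polynomials $s_\lambda(M)$ of degree $j$. The covariant estimator of \cite{YMM26}, in the form given in \cite[Section~3.3]{CO26b}, uses $j$ parallel queries to sample $\wh V$ with Haar density proportional to $|f(M)|^2$. For $0<\rho<1$, define
\[
\phi(M)=\frac{\det(I+M)^{2d}}{\det(I-\rho M)^{D+2d}}=\sum_{j\ge0}\phi_j(M),
\]
where $\phi_j$ is homogeneous of degree $j$. Each $\phi_j$ is a real symmetric polynomial in the eigenvalues, so it is an admissible $f$. The $\phi_j$ are orthogonal in $L^2(\mathrm{Haar})$. Choose $j$ with probability $\|\phi_j\|_2^2/\|\phi\|_2^2$ and run the estimator. The output density is proportional to $\sum_j|\phi_j|^2$, which is the average of $|\phi|^2$ over a global phase. We may therefore analyze a sample with density proportional to $|\phi(M)|^2$.

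\paragraph{The number of queries.}
Since $\sum_jj\phi_j(M)=\frac{\mathrm d}{\mathrm dt}\phi(tM)|_{t=1}$, the mean of $j$ is the expectation under this density of
\[
\operatorname{Re}\sum_{i=1}^d\left(\frac{2d\,z_i}{1+z_i}+\frac{(D+2d)\rho z_i}{1-\rho z_i}\right)\le d^2+\frac{3dD}{1-\rho},
\]
where the $z_i$ are the eigenvalues of the contraction $M$. Aborting when $j>400dD/(1-\rho)$ costs probability at most $0.01$.

\paragraph{A change of variables.}
Write an isometry as $\binom{K}{K_\perp}$, with upper block in $\im V$, and map it to the isometry
\[
\binom{\rho I+K}{\sqrt{1-\rho^2}\,K_\perp}(I+\rho K)^{-1}.
\]
The image of Haar measure under this M\"obius map has density $(1-\rho^2)^{dD}|\det(I-\rho M)|^{-2D}$, where $M$ is the new upper block. This is the Poisson kernel of the matrix ball~\cite{Hua63,Kor65}. Direct calculation gives
\begin{equation}\label{eq:mobius}
I+K=(1-\rho)(I+M)(I-\rho M)^{-1},\qquad I-M=(1-\rho)(I-K)(I+\rho K)^{-1}.
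\end{equation}
By the first identity, our sample is the image of an isometry with Haar density proportional to $|\det(I+K)|^{4d}$. This tilted law does not depend on $\rho$.

\paragraph{Bounding the error.}
We use Neretin's factorization~\cite{Ner02}. Under Haar measure, $K$ is a corner of a Haar unitary $g=\left(\begin{smallmatrix}g_{11}&g_{12}\\g_{21}&g_{22}\end{smallmatrix}\right)$, with $g_{11}$ scalar. Put $g'=g_{22}-g_{21}(1+g_{11})^{-1}g_{12}$. If $x=-(1+g_{11})^{-1}g_{12}y$, then $g(x,y)=(-x,g'y)$, so $g'$ is unitary. Left multiplication of $g$ by $1\oplus h$ fixes $g_{11}$ and sends $g'$ to $hg'$. Hence $g'$ is independent of $g_{11}$. By the Schur complement formula, $\det(I+K)$ is $1+K_{11}$ times a function of $g'$.

The tilt therefore multiplies the law of $K_{11}$ by $|1+K_{11}|^{4d}/\E|1+K_{11}|^{4d}$. The denominator is at least $1$ by Jensen's inequality. The tilted law is conjugation invariant, so for every fixed unit vector $x$,
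\[
\Pr\bigl[\|(I+K)x\|\le3u\bigr]\le(3u)^{4d}.
\]
Take a $u$-net of the unit sphere with at most $(3/u)^{2d}$ points. If $\sigma_{\min}(I+K)\le u$, some net point has $\|(I+K)x\|\le3u$. This has probability at most $(27u)^{2d}\le0.01$ for $u=1/270$. Otherwise
\[
\sigma_{\min}(I+\rho K)\ge\max\{u-(1-\rho),\,1-\rho\}\ge u/2,
\]
and~\eqref{eq:mobius} gives $\|I-M\|\le4(1-\rho)/u$. Choose $1-\rho=u\delta/4$.\qed

\section{Hardness of locating a device}

We show that a label of the device is hard to approximate in two families. Section~\ref{sec:separation} shows that tomography approximates these labels. Both arguments use the two-constants theorem \cite[Section~4.3]{Ran95}.

\begin{lemma}\label{lem:analytic}
Let $g$ be holomorphic near the closed unit disc, with values in a Hilbert space. Suppose $\|g\|^2\le e^K$ on the disc, where $K\ge0$, and $\|g(0)\|^2\ge1/2$. Then $\|g(x)\|^2\ge e^{-C(1+K)}$ for some $x\in[1/4,1/2]$.
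\end{lemma}
\begin{proof}
Let $\varpi>0$ be the harmonic measure of $[1/4,1/2]$, seen from $0$, in the disc slit along that interval. Since $\log\|g\|^2$ is subharmonic, $-\log2\le\varpi\max_{[1/4,1/2]}\log\|g\|^2+K$.
\end{proof}

Below, $C_0$ is a sufficiently large universal constant, and $0<\eta\le\eta_0$ for a sufficiently small universal $\eta_0\le1/10$.

\subsection{An unmasked family}\label{sec:unmasked}

This family gives the Heisenberg term for $\tau<4/3$ and the whole bound for $\tau\ge4/3$.

Let $m=\lceil d/12\rceil$, and split $\rE=\rE_1\oplus\rE_2$ with $r_1=\dim\rE_1=\min\{\lfloor r/2\rfloor,md_2\}$. Then $r_1\ge r/12$ and $r_1d_2\ge2m$. Choose an isometry $F:\C^m\to\rB\otimes\rE_1$ with
\begin{equation}\label{eq:reference}
\tr_\rB FF^\dagger\succeq\frac{m}{2r_1}\Pi_{\rE_1}\succeq\frac mr\Pi_{\rE_1}.
\end{equation}
For $m\ge r_1$, take product basis vectors spread evenly over a basis of $\rE_1$. For $m<r_1$, split that basis into $m$ nonempty groups of size at most $\lceil r_1/m\rceil\le d_2$, and take a maximally entangled vector for each group.

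Choose $S\subseteq\rB\otimes\rE_2$ of dimension $m$. Choose $L\subseteq\rB\otimes\rE_1$, orthogonal to $\im F$, of dimension
\[
\ell=m\quad\text{if }\tau<4/3,\qquad \ell=\min\{\alpha,r_1d_2-m\}\quad\text{if }\tau\ge4/3 .
\]
In both cases $\ell\ge\max\{m,D/24\}$. Fix a device $W_0$ whose isometry $V_0$ has $F$ as its first $m$ columns and a basis of $S$ as its next $m$ columns. If $\tau<4/3$, we require $L\subseteq\im V_0$; this is possible because $d\ge4$ and hence $3m\le d$. If $\tau\ge4/3$, we require $L\perp\im V_0$; this is possible because $2m\le d$ and $\ell\le\alpha$.

A \emph{label} is a map $T:S\to L$ with $\|T\|\le\eta$, extended by zero. Its device is $W_T=e^{T-T^\dagger}W_0$. Call $T$ \emph{balanced} if $|T|_\rE\le C_0\eta\sqrt{d/r}$.

\begin{theorem}\label{thm:unmasked}
There is a universal $\theta>0$ with the following property. Suppose an $n$-query algorithm with device access has output sets $\calS_T$ such that
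\begin{enumerate}
\item on $W_T$, its output lies in $\calS_T$ with probability at least $2/3$;
\item if $T,\wt T$ are balanced and $\calS_T\cap\calS_{\wt T}\ne\emptyset$, then $\|T-\wt T\|_\rF^2\le\theta\eta^2m$.
\end{enumerate}
Then $n\ge m\ell/\eta^p$, where $p=1$ for $\tau<4/3$ and $p=2$ for $\tau\ge4/3$.
\end{theorem}
\begin{proof}
Draw $T$ uniformly from the labels, and draw an independent Haar isometry $G:S\to L$. By Lemma~\ref{lem:marginals} and $r\le dd_2$, the event $\calG$ that $T$ is balanced has probability at least $0.9$. For complex $|x|\le1$, put
\[
H=T-T^\dagger+x\eta(G-G^\dagger),\qquad\|H\|\le2\eta .
\]
Let $\Psi(x)$ be the final vector for the oracles $e^HV_0$ and $J[W_0^\dagger e^{-H}]$. It is holomorphic in $x$. For real $x$ it is the true final state on the device $W_{T+x\eta G}$.

Both oracles have squared norm $1+O(\eta)$. The terms of first order in their Gram operators are $V_0^\dagger(H+H^\dagger)V_0$ and $-\frac1r\tr_\rE(H+H^\dagger)$. The latter vanishes because $H$ exchanges subspaces of $\rB\otimes\rE_1$ and $\rB\otimes\rE_2$. The former vanishes when $L\perp\im V_0$. Hence $\|\Psi(x)\|^2\le e^{C\eta^pn}$.

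Let $\Lambda_T$ be the contraction for $\calS_T$. View $g(x)=\mathbf 1_\calG\Lambda_T\Psi(x)$ as an element of $L^2$ over the choice of $(T,G)$. Then $\|g(0)\|^2\ge0.6$, so Lemma~\ref{lem:analytic} gives $x\in[1/4,1/2]$ with $\|g(x)\|^2\ge e^{-C(1+\eta^pn)}$.

For this $x$, put $T'=T+x\eta G$. The number $\|g(x)\|^2$ is the probability that $T$ is balanced and the algorithm, run on $W_{T'}$, outputs an element of $\calS_T$. The joint law of $(T',G)$ is at most $4^{m\ell}$ times the law under which $T'$ is uniform on the ball of radius $2\eta$ and $G$ is independent of $T'$. Under the latter law, condition on $T'$ and the output. By the second hypothesis, any two values of $G$ for which the event occurs have squared Frobenius distance at most $16\theta m$. Lemma~\ref{lem:smallball} now gives
\[
e^{-C(1+\eta^pn)}\le4^{m\ell}(C\theta)^{m\ell/4}.
\]
The constants do not depend on $\theta$. Choose $\theta$ so that the right side is at most $e^{-2Cm\ell}$. Then $\eta^pn\ge2m\ell-1\ge m\ell$.
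\end{proof}

\subsection{A masked family}\label{sec:masked}

Now let $1<\tau<4/3$, so that $1\le\alpha<D/4$. Split $\rB=\rB_1\oplus\rB_2$ and $\rE=\rE_1\oplus\rE_2$ with $\dim\rB_2=\lceil d_2/2\rceil$ and $\dim\rE_1=\lceil r/2\rceil$. Put
\[
L=\rB_2\otimes\rE_2,\qquad\ell=\dim L\ge D/6,\qquad a=\min\{\alpha,\ell\}\ge2\alpha/3,
\]
\[
\gamma=\frac aD+\frac1{r^2},\qquad\kappa=\frac ar+\frac1{d_2}.
\]
The space $\rB_2\otimes\rE_1$ has dimension at least $D/4>\alpha$. By Lemma~\ref{lem:marginals}, there is an isometry $N_0:\C^a\to\rB_2\otimes\rE_1$ with
\[
|N_0|_\rB\le C\sqrt{r\gamma},\qquad|N_0|_\rE\le C\sqrt\kappa .
\]
Let $N_1$ consist of $\alpha-a$ further orthonormal vectors in $\rB_2\otimes\rE_1$. Let $F$ be an isometry onto the orthogonal complement of $L\oplus\im N_0\oplus\im N_1$. We take a group $F_1$ of its columns to be a basis of $\rB_1\otimes\rE$.

Let $(Y,N)$ be an orthonormal basis of $L\oplus\im N_0$, where $Y$ has $\ell$ columns and $N$ has $a$ columns. For an $\ell\times\ell$ unitary mask $U$, define
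\[
V=(F,\ YU),\qquad W=(F,\ YU,\ N,\ N_1).
\]
The \emph{label} of this device is $N$. Call it \emph{balanced} if $|N|_\rE\le C_0\sqrt\kappa$.

\begin{theorem}\label{thm:masked}
There is a universal $\theta>0$ with the following property. Suppose an $n$-query algorithm with device access has output sets $\calS_N$ such that
\begin{enumerate}
\item on every device with label $N$, its output lies in $\calS_N$ with probability at least $2/3$;
\item if $N,\wt N$ are balanced and $\calS_N\cap\calS_{\wt N}\ne\emptyset$, then $\|NN^\dagger-\wt N\wt N^\dagger\|_1\le\theta\eta a$.
\end{enumerate}
Then $n\ge a\ell/(\gamma\eta^2)$.
\end{theorem}
\begin{proof}
\emph{The center.} Draw $(Y,N)$ from Haar measure conditioned on $\|\Pi_LN\|\le\eta$, and draw an independent Haar mask $U$. Write $Y=(X,X_\perp)$, where $X$ has $a$ columns. The two off-diagonal blocks of the unitary $(Y,N)$ have equal norms, so $\|N_0^\dagger X\|\le\eta$.

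The law of $(Y,N)$ is invariant under unitaries of $L$. By Lemma~\ref{lem:marginals}, there is an event $\calG$ of probability at least $0.9$ on which
\[
|\Pi_LN|_\rB\le C\eta\sqrt{r\gamma},\qquad|\Pi_LX|_\rB\le C\sqrt{r\gamma},\qquad|\Pi_LN|_\rE\le C\sqrt\kappa .
\]
Split $X$ and $N$ into their components in $L$ and $\im N_0$. On $\calG$, the label is balanced and
\begin{equation}\label{eq:good}
\|\tr_\rE XX^\dagger\|,\ \|\tr_\rE NN^\dagger\|\le Cr\gamma,\qquad\|\tr_\rE XN^\dagger\|\le C\eta r\gamma .
\end{equation}
For the last bound, the mixed terms vanish because $\rE_1\perp\rE_2$. The other two terms have norms at most $\eta|N_0|_\rB^2$ and $|\Pi_LX|_\rB|\Pi_LN|_\rB$.

\medskip
\emph{Moving the device.} For complex $w,z$ with $|w|^2(1+|z|^2)=1$, replace $X$ and $N$ by
\begin{equation}\label{eq:move}
X'=w(X+zN),\qquad N'=\frac{N-\bar zX}{\sqrt{1+|z|^2}} .
\end{equation}
This gives another device $W'$ of the family, whose isometry $V(w,z)$ is polynomial in $w,z$. To continue its inverse, replace $\bar z$ by a free variable $y$. That is, let $W^\sharp(w,z,y)$ be obtained from $W^\dagger$ by replacing $X^\dagger$ and $N^\dagger$ by
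\[
\frac{X^\dagger+yN^\dagger}{w(1+zy)}\qquad\text{and}\qquad\frac{N^\dagger-zX^\dagger}{\sqrt{1+zy}} .
\]
Then $W^\sharp(w,z,\bar z)=W'^\dagger$. For $|z|,|y|\le\eta$ and $|w|^2(1+|z|^2)=1$, expanding gives
\[
(W^\sharp)^\dagger W^\sharp=I+c_1XX^\dagger+c_2NN^\dagger+c_3XN^\dagger+\bar c_3NX^\dagger,
\]
with scalars $c_1,c_2=O(\eta^2)$ and $c_3=O(\eta)$. By~\eqref{eq:J} and~\eqref{eq:good}, $\|J[W^\sharp]\|^2\le1+C\eta^2\gamma$ on $\calG$. The map $V(w,z)$ is an isometry at these parameters. Hence the final vector $\Psi(w,z,y)$ for the oracles $V(w,z)$ and $J[W^\sharp]$ satisfies
\begin{equation}\label{eq:growth}
\|\Psi(w,z,y)\|^2\le e^{C\eta^2\gamma n}\qquad\text{on }\calG .
\end{equation}

\medskip
\emph{Reduction to one variable.} For general $w\ne0$, the vector $\Psi=\sum_{|k|\le n}w^k\Psi_k(z,y)$ is a Laurent polynomial with holomorphic coefficients. Averaging a phase keeps only the Taylor terms that are powers of $zy$, so
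\[
h_k(zy):=\E_\varphi\,\Psi_k(e^{i\varphi}z,e^{-i\varphi}y)
\]
defines a holomorphic function $h_k$. Here and below, $\varphi$ and $\psi$ are independent uniform angles. Let $\Lambda_N$ be the contraction for $\calS_N$. For $0\le t\le\eta$ and $|y|\le\eta$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_k(1+t^2)^{-k}\|\Lambda_Nh_k(ty)\|^2\le
\E_{\psi,\varphi}\left\|\Lambda_N\Psi\!\left(\frac{e^{i\psi}}{\sqrt{1+t^2}},\,te^{i\varphi},\,ye^{-i\varphi}\right)\right\|^2 .
\end{equation}
Equality holds at $t=y=0$, where the device has label $N$ for every $\psi$. Thus
\begin{equation}\label{eq:center}
\sum_k\|\Lambda_Nh_k(0)\|^2\ge2/3 .
\end{equation}

\medskip
\emph{Low frequencies carry the weight.} Insert a diagonal unitary $\diag(\xi_1,\dots,\xi_\ell)$ between $Y$ and $U$ in the center. The final state is a Laurent polynomial $\sum_v\xi^vc_v(Y,U)$ over $v\in\mathbb Z^\ell$ with $\sum_i|v_i|\le n$. By Parseval's identity, $q(v)=\E\|c_v(Y,U)\|^2$ is a probability distribution.

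For a permutation matrix $\pi$, the substitution $(Y,U)\mapsto(Y\pi,\pi^{-1}U)$ preserves the law of the center, since we conditioned only on $N$. It permutes the $\xi_i$. Hence $q$ is permutation invariant, and $\E_q|v_i|\le n/\ell$ for every $i$.

The vector $h_k(0)$ is the sum of the $c_v$ with $v_1+\dots+v_a=k$. Replacing $U$ by $\diag(\xi)U$ multiplies $c_v$ by $\xi^v$, so distinct $c_v$ are orthogonal in expectation. Therefore
\[
\E\sum_k|k|\,\|h_k(0)\|^2=\E_q|v_1+\dots+v_a|\le an/\ell .
\]
With $k_0=100an/\ell\le600\gamma n$, the frequencies $|k|>k_0$ have expected total weight at most $0.01$.

\medskip
\emph{Continuation.} Define
\[
g(x)=\bigl(\mathbf 1_\calG\,\Lambda_Nh_k(\eta^2x)\bigr)_{|k|\le k_0},
\]
viewed in $L^2$ over the choice of the center. By~\eqref{eq:center}, $\|g(0)\|^2\ge0.6-0.01$. For $|x|\le1$, use~\eqref{eq:bessel} with $t=\eta$ and $y=\eta x$. Together with~\eqref{eq:growth}, it gives
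\[
\|g(x)\|^2\le(1+\eta^2)^{k_0}e^{C\eta^2\gamma n}\le e^{C'\eta^2\gamma n}.
\]
Take the point $x\in[1/4,1/2]$ supplied by Lemma~\ref{lem:analytic}. Use~\eqref{eq:bessel} again, now with $t=y=\eta\sqrt x$. Its right side describes the true device $W'$ of~\eqref{eq:move}, with $z=te^{i\varphi}$ and $w=e^{i\psi}/\sqrt{1+t^2}$. We conclude that
\begin{equation}\label{eq:guess}
P:=\Pr\bigl[N\text{ is balanced and the output on }W'\text{ lies in }\calS_N\bigr]\ge e^{-C(1+\eta^2\gamma n)} .
\end{equation}

\medskip
\emph{The center cannot be guessed.} Remove the conditioning on $\|\Pi_LN\|\le\eta$. This event implies $\|\Pi_LN'\|\le2\eta$, and without conditioning the moved basis $(X',X_\perp,N')$ is Haar distributed. By Fact~\ref{fact:block}, the probabilities of these two events have ratio $4^{a\ell}$. So $P$ is at most $4^{a\ell}$ times the largest conditional probability of the event in~\eqref{eq:guess}, under the unconditioned law, given $\psi$, $\varphi$, $W'$ and the output.

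Given $N'$, the masked frame $(X',X_\perp)U$ is independent of $(X',X_\perp)$. Thus, given $\psi$, $\varphi$, $W'$ and the output, $X'$ is a Haar isometry into a fixed space of dimension $\ell$. Inverting~\eqref{eq:move} gives
\[
N=\frac{N'+\bar ze^{-i\psi}X'}{\sqrt{1+t^2}},\qquad
(I-N'N'^\dagger)\,NN^\dagger N'=\frac{\bar ze^{-i\psi}}{1+t^2}\,X' .
\]
Suppose the event occurs for two values $X'$ and $\wt X'$. The second hypothesis and $t\ge\eta/2$ give $\|X'-\wt X'\|_1\le4\theta a$, and hence $\|X'-\wt X'\|_\rF^2\le8\theta a$. By Lemma~\ref{lem:smallball},
\[
P\le4^{a\ell}(C\theta)^{a\ell/4}.
\]
For a small enough universal $\theta$, comparison with~\eqref{eq:guess} gives $1+\eta^2\gamma n\ge2a\ell$.
\end{proof}

\section{Separation of quantum channels}\label{sec:separation}

We now check that nearby channels have nearby labels. The arguments adapt the reference-block witnesses of \cite[Section~5.4]{CO26b}.

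\begin{lemma}[Unmasked family]\label{lem:sep1}
If $T,\wt T$ are balanced and their channels are within Choi trace distance $2\eps$, then $\|T-\wt T\|_\rF^2\le C\eps\eta m$.
\end{lemma}
\begin{proof}
The component of $e^{T-T^\dagger}|_S$ in $\rB\otimes\rE_1$ is
\[
Z_T=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)!}\,T(T^\dagger T)^j .
\]
This is $T$ times a contraction, so $|Z_T|_\rE\le|T|_\rE$. Put $Z=Z_T-Z_{\wt T}$. Bounding the series term by term gives $\|Z\|_\rF\ge(2-\cosh\eta)\|T-\wt T\|_\rF\ge\frac12\|T-\wt T\|_\rF$.

The matrix $A_FA_Z^\dagger$ is a block of the difference of the Choi operators. By~\eqref{eq:reference}, $\sqrt{m/r}\,\|A_Z\|_1\le2\eps d$. Since $d\le12m$,
\[
\|Z\|_\rF^2\le\|A_Z\|_1\,|Z|_\rE\le2\eps d\sqrt{r/m}\cdot2C_0\eta\sqrt{d/r}\le C\eps\eta m.\qedhere
\]
\end{proof}

\begin{lemma}[Masked family]\label{lem:sep2}
Let $\calE,\wt\calE$ come from devices with balanced labels $N,\wt N$ and arbitrary masks. Then
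\[
\|NN^\dagger-\wt N\wt N^\dagger\|_1\le Ca\,\|\calE-\wt\calE\|_\diamond,\qquad
\|NN^\dagger-\wt N\wt N^\dagger\|_1\le\frac{Ca}{\sqrt\chi}\,\|C_\calE-C_{\wt\calE}\|_1 .
\]
\end{lemma}
\begin{proof}
Put $Z=YU-\wt Y\wt U$. The singular values of $N^\dagger Z=-N^\dagger\wt Y\wt U$ are the sines of the principal angles between $\im N$ and $\im\wt N$. Therefore
\begin{equation}\label{eq:angles}
\|NN^\dagger-\wt N\wt N^\dagger\|_1=2\|N^\dagger Z\|_1\le2a\|Z\| .
\end{equation}

For a partial isometry $O$ from $\rB_2$ into $\rB_1$, the matrix $F_1^\dagger(O\otimes I)Z$ is a block of $\calE^\dagger(O)-\wt\calE^\dagger(O)$. Hence $\|(O\otimes I)Z\|\le\|\calE-\wt\calE\|_\diamond$. Since $\dim\rB_2\le2\dim\rB_1$, there are two such maps with $O_1^\dagger O_1+O_2^\dagger O_2=\Pi_{\rB_2}$. The image of $Z$ lies in $\rB_2\otimes\rE$, so $\|Z\|\le\sqrt2\|\calE-\wt\calE\|_\diamond$. This proves the first bound.

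Next, $A_{F_1}A_Z^\dagger$ is a block of $C_\calE-C_{\wt\calE}$, and $A_{F_1}^\dagger A_{F_1}=\lfloor d_2/2\rfloor I$. Testing $A_Z$ against $A_{NR}$ for contractions $R$ gives
\[
\|C_\calE-C_{\wt\calE}\|_1\ge\sqrt{d_2/3}\,\|A_Z\|_1\ge\sqrt{d_2/3}\;\frac{\|N^\dagger Z\|_1}{C_0\sqrt\kappa}.
\]
Combine this with~\eqref{eq:angles} and $\kappa/d_2=a/D+1/d_2^2\le Ca^2/\chi$.
\end{proof}

\section{Query lower bounds}

\begin{theorem}\label{thm:lower}
Suppose an $n$-query algorithm with device access learns every channel of Kraus rank at most $r$ to error $\eps$.
\begin{itemize}
\item In diamond norm, $n\ge c\bigl(d^2/\eps+\min\{1,(\tau-1)r^2\}\,dD/\eps^2\bigr)$.
\item In Choi trace norm, $n\ge c\bigl(d^2/\eps+\min\{\chi,\alpha^2r^2\}/\eps^2\bigr)$.
\end{itemize}
\end{theorem}
\begin{proof}
In either family, assign to a label the set of outputs within distance $\eps$ of some channel with that label. The first hypothesis of Theorems~\ref{thm:unmasked} and~\ref{thm:masked} then holds. If two such sets meet, the two labels have channels within distance $2\eps$.

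By Lemma~\ref{lem:sep1}, Theorem~\ref{thm:unmasked} applies in both norms with $\eta=C\eps/\theta$, which is at most $\eta_0$ for small $\eps_0$. For $\tau\ge4/3$ it gives $n\ge cdD/\eps^2$, which implies both claims. For $\tau<4/3$ it gives
\begin{equation}\label{eq:heisenberg}
n\ge cd^2/\eps .
\end{equation}
This settles $\tau=1$. For $1<\tau<4/3$, the parameters of the masked family satisfy
\[
a\ell/\gamma\ge\tfrac12\ell\min\{D,ar^2\}\ge c\,dD\min\{1,(\tau-1)r^2\}.
\]

\emph{Diamond norm.} By Lemma~\ref{lem:sep2}, Theorem~\ref{thm:masked} applies with $\eta=C\eps/\theta$. This gives the term of order $1/\eps^2$, which we combine with~\eqref{eq:heisenberg}.

\emph{Choi trace norm.} Take $\eta=C\eps d/(\theta\sqrt\chi)$. If $\eta>\eta_0$, then $\chi/\eps^2=O(d^2)$ and~\eqref{eq:heisenberg} already proves the claim. Otherwise, Lemma~\ref{lem:sep2} and Theorem~\ref{thm:masked} give
\[
n\ge c\min\{1,\alpha r^2/d\}\,\chi/\eps^2 .
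\]
If $\alpha r^2<d$, then $r<d_2$, so $\chi=\alpha d$ and the right side is $c\alpha^2r^2/\eps^2$. If $\alpha r^2\ge d$, it is $c\chi/\eps^2$. Again combine with~\eqref{eq:heisenberg}.
\end{proof}

The other standard way to reverse a channel is the Petz map $\sigma\mapsto\calE^\dagger(\calE(I)^{-1/2}\sigma\calE(I)^{-1/2})$. We complete it with a failure flag on the kernel of $\calE(I)$.

\begin{proposition}\label{prop:petz}
For $\tau<4/3$, Theorem~\ref{thm:lower} remains true if the algorithm may also query this map.
\end{proposition}
\begin{proof}
On the support of $\Sigma=\calE(I)/r$, a dilation of the Petz map is $J[V^\dagger]\Sigma^{-1/2}$. We continue it holomorphically with the same norm bounds as before.

In the unmasked family, $\im V$ and $\Sigma$ do not depend on the label. The continuation is $(V_0^\dagger e^{-H}V_0\otimes I)J[V_0^\dagger]\Sigma^{-1/2}$, together with a fixed failure branch. It has norm $1+O(\eta)$.

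In the masked family, let $V^\sharp=\Pi_\rA W^\sharp$ and $\Sigma(z,y)=\frac1r\tr_\rE(V(w,z)V^\sharp)$. The latter does not depend on $w$ or on the mask, so the frequency argument is unchanged. The range of the center is within $\eta$ of a subspace containing $\rB\otimes\rE_2$, and hence $\Sigma(0,0)\succeq(\frac13-\eta)I$. By~\eqref{eq:good}, both $\Sigma(z,y)$ and $J[V^\sharp]^\dagger J[V^\sharp]$ equal $\Sigma(0,0)+O(\eta^2\gamma)$ on $\calG$, at the parameters used in~\eqref{eq:growth}. For small $\eta_0$, the principal inverse square root of $\Sigma(z,y)$ is therefore holomorphic and equals $\Sigma(0,0)^{-1/2}+O(\eta^2\gamma)$. Thus $J[V^\sharp]\Sigma(z,y)^{-1/2}$ has squared norm $1+O(\eta^2\gamma)$, and~\eqref{eq:growth} still holds.
\end{proof}

\section*{AI Disclosure}
The results and the text of this paper were produced by an AI model and have not been refereed.

\end{document}
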